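# Approximating Three-Way Trade-off Surfaces from Cost-Sensitive Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

How many cost-sensitive classifiers must be trained before the ROC surface of a three-class problem is known to accuracy $\epsilon$? One needs at least $\mathrm{OPT}$, the size of the smallest set of classifiers that attains this accuracy. We give a randomized algorithm that always attains it and trains $O(\mathrm{OPT}\cdot\log\log(1/\epsilon))$ classifiers in expectation. The algorithm applies to any problem with three objectives and an exact weighted-sum oracle, and it is held to the same $\epsilon$ as the benchmark. Its overhead matches the lower bound known for two objectives. This determines the best performance ratio for three objectives under additive error, answering that case of a question of Daskalakis, Diakonikolas and Yannakakis.

## 1 Introduction

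Misclassification costs are often unknown when a model is trained. A standard remedy is to prepare several classifiers, so that one of them is nearly optimal whatever the costs turn out to be [12]. The same need arises in multi-objective reinforcement learning, where the prepared policies are called a convex coverage set [14]. Each candidate requires a training run with fixed weights on the objectives, so the number of runs is the main expense.

**Surface Approximation:** Some trade-off surfaces need many classifiers and others need very few. Daskalakis, Diakonikolas and Yannakakis [4] therefore measure an algorithm by its *performance ratio*: the number of runs divided by the size of the smallest adequate set. For two objectives, they show that the popular Chord algorithm has ratio $\Theta(\log(1/\epsilon)/\log\log(1/\epsilon))$ and that every algorithm has ratio $\Omega(\log\log(1/\epsilon))$. They ask for the best possible ratio, both for two objectives and in higher dimensions.

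A third objective brings two difficulties. First, the weights for which a classifier is good may form a long thin region of unknown direction, so there is no given line along which to search. Second, the smallest adequate set can grow sharply when $\epsilon$ is slightly reduced, so an algorithm cannot afford to aim for $\epsilon/2$.

**Example:** A triage system labels patients as routine, urgent or critical, and hospitals weight the three recalls differently. Suppose five classifiers suffice to serve every hospital to within $\epsilon$. Without knowing these classifiers or their number, our method serves every hospital to within $\epsilon$ after $O(\log\log(1/\epsilon))$ training runs in expectation.

This paper makes the following contributions.

- We give a recursive search that reaches accuracy $O(\epsilon\log(1/\epsilon))$ with $O(\mathrm{OPT}\cdot\log\log(1/\epsilon))$ queries.
- We show how to reduce the error to $\epsilon$ within the same query bound.
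- We conclude that the optimal ratio for three objectives is $\Theta(\log\log(1/\epsilon))$.

## 2 Background

Let $\mathcal C\subseteq[0,1]^3$ be the nonempty compact convex set of achievable performance vectors, where larger is better. For instance, $\mathcal C$ may consist of the per-class recalls of all randomized classifiers.

### 2.1 Weights and Optimal Classifiers

We write weights as $(x,y,1-x-y)$, where $w=(x,y)$ lies in the triangle $\Delta=\{x,y\ge0,\ x+y\le1\}$. We identify $C\in\mathcal C$ with the affine function
$$w\mapsto xC_1+yC_2+(1-x-y)C_3,$$
and call these functions *planes*. Their partial derivatives lie in $[-1,1]$. The *value function* $g$ is the maximum of all planes, so it is convex.

For a finite set $S$ of planes, let $\ell_S=\max_{Q\in S}Q$. The *gap* of $S$ at $w$ is $g(w)-\ell_S(w)$.

### 2.2 Problem Setup

**Definition 1 (Oracle Query).** A query at $w\in\Delta$ returns a plane $Q$ with $Q(w)=g(w)$, called a *tangent* at $w$. Ties are broken arbitrarily.

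**Definition 2 (Cover).** A set $S$ is an *$\epsilon$-cover* if its gap is at most $\epsilon$ on $\Delta$. The smallest size of an $\epsilon$-cover is denoted by $\mathrm{OPT}$.

By the minimax theorem, $S$ is an $\epsilon$-cover exactly when every $C\in\mathcal C$ is dominated, up to $\epsilon$ in each coordinate, by a mixture of members of $S$.

**Definition 3 (Performance Ratio).** Given $\epsilon$ and the oracle, an algorithm must output, with probability one, an $\epsilon$-cover made of returned planes. Its *performance ratio* is the supremum over instances of its expected number of queries divided by $\mathrm{OPT}$.

Only queries are counted. Throughout, $\epsilon\le1/16$, $k=\mathrm{OPT}$ and $L=\lceil\log_2(1/\epsilon)\rceil$. Hidden constants are absolute. Appendix A states four standard geometric tools, and Appendix B contains all proofs.

## 3 The Value Function

The *cell* of $Q\in S$ is the polygon in $\Delta$ on which $Q=\ell_S$. The two-dimensional cells form a planar subdivision with $O(|S|)$ vertices and edges. For the analysis, fix an optimal cover with maximum $\ell^*$, so that $\ell^*\le g\le\ell^*+\epsilon$. We call its planes, cells and edges the *reference* planes, cells and edges.

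A convex set is *$H$-flat* if $0\le g-A\le H$ on it for some affine function $A$.

**Definition 4 (Chart).** A *chart* is a parallelogram in $\Delta$ with affine coordinates $(\alpha,\beta)\in[0,1]^2$, together with an affine function $A$ and a grid. The grid lines in each coordinate are at $t_0=0$ and $t_i=(1+\delta)^{i-M}$ for $1\le i\le M$. They divide the chart into *columns*, *rows* and *tiles*. Put $h=g-A$. The *drop* of a coordinate box is the value of $h$ at its lower left corner minus the value at its upper right corner.

**Proposition 1.** *Suppose $S$ has gap at most $H$ on $\Delta$, where $\epsilon\le H\le1$. Without further queries, one can cover $\Delta$ by six families of $O(k)$ charts, with $\delta=\Theta(\epsilon/H)$ and $M=O(LH/\epsilon)$. Charts in the same family have disjoint interiors, and in every chart:*

1. *$h$ is nonincreasing in both coordinates and varies by $O(H)$;*
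2. *$h$ varies by at most $\epsilon/4$ horizontally across one column, or vertically across one row;*
3. *if $Q$ is a tangent at the upper right corner of a box, then $g-Q$ is at most the drop throughout the box.*

The *complexity* of a parallelogram is the least number of lines that cut it into faces such that, on each face, $g-P\le\epsilon$ for some plane $P$. The reference edges may cross $r$ parallelograms about $kr$ times. The next lemma shows that most of these crossings can be ignored.

**Lemma 1.** *If $r$ parallelograms in $\Delta$ are $O(\epsilon)$-flat and have disjoint interiors, then their complexities sum to $O(k+r)$.*

## 4 Algorithms

Put $N=L+2$ and $\tau=100N\epsilon$. The algorithms of this section build a set $S$ with gap at most $2\tau$. The set starts with one arbitrary tangent, and only Algorithm 1 adds to it. Vertical lines are always restricted to $\Delta$.

**Algorithm 1.** *Covering vertically from a point, $\mathrm{Cover}(u)$:* Treat the upward and downward directions in turn. Let $T$ be the distance from $u$ to the end of its vertical line in that direction. For $0\le i\le L$, let $Q_i$ be the tangent returned at distance $2^{-i}T$. Call $i$ *near* if $Q_i(u)\ge g(u)-4\epsilon$. The index $L$ is near because $g-Q_L$ is 2-Lipschitz in $y$. Use binary search to find a near $i$ such that $i=0$ or $i-1$ is not near. Add $Q_i$ to $S$, and also $Q_{i-1}$ if $i>0$.

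**Lemma 2.** *$\mathrm{Cover}(u)$ makes $O(\log L)$ queries. Afterwards, every plane $P$ with $P(u)\ge g(u)-4\epsilon$ satisfies $P\le\ell_S+4\epsilon$ on the whole vertical line through $u$.*

To move horizontally without knowing a direction, we follow the points at which the vertical slope has a fixed value $\lambda\in[-1,1]$. Define
$$G=g-\lambda y,\quad G_S=\ell_S-\lambda y,\quad f(x)=\min_yG(x,y),\quad f_S(x)=\min_yG_S(x,y).$$
Both $f$ and $f_S$ are convex.

The *window* of the vertical line at $x$ is the interval on which $G_S\le f_S(x)+2\tau$. The line is *resolved* if the gap is at most $\tau$ at both ends of the window and at the lowest minimizer of $G_S$. Three queries either confirm this or find a *witness*, a point of the line with gap above $\tau$.

We place a *mesh* of $O(L^2)$ points in the window, including both ends. An interval between neighbouring mesh points has length at most $\max\{\epsilon/2,\ \epsilon z/(3\tau)\}$, where $z$ is its distance to the nearer end.

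**Lemma 3.** *On a resolved line, every point with $G\le f(x)+\epsilon$ lies in the window, and $G$ varies by at most $\epsilon$ between neighbouring mesh points.*

A vertical line has *level* $i\ge1$ if its abscissa is an odd multiple of $2^{-i}$ in $(0,1)$. Let $u=(x_u,y_u)$ lie on a line of level $n$. For $1\le i<n$ and each side $s\in\{-1,+1\}$, the *guide line* of level $i$ is the level-$i$ line on that side whose distance from $x_u$ lies in $[2^{-i},3\cdot2^{-i})$, if there is one. A level is *resolved* if all its guide lines are. In particular, every level $i\le0$ is resolved.

**Algorithm 2.** *Exploring from a point with large gap:*

> $\mathrm{Explore}(u,n)$, where $u$ lies on a line of level $n\le N$ and has gap above $\tau$.
>
> 1. Let $\lambda$ be the $y$-slope of a tangent at $u$. Draw $\theta$ uniformly from $[\tau/4,\tau/2]$. Run $\mathrm{Cover}(u)$. Define
> $$\Psi(x,y)=\frac{G(x,y)-G(u)+\theta}{|x-x_u|}.$$
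> 2. For each side $s$, let $X_s$ contain the current meshes of all guide lines on that side, and one point of $\Delta$ with abscissa $x_u+s2^{-n}$. Find $c_s\in\operatorname{conv}X_s$ with $\Psi(c_s)\le\min_{X_s}\Psi$. Let $d_s$ be the horizontal distance from $u$ to $c_s$. Put $d=\max_sd_s$, and define $j$ by $2^{-j}\le d<2^{-j+1}$.
> 3. If level $j-2$ is unresolved, use binary search to find an unresolved level $i\le j-2$ such that $i-1$ is resolved. Call Explore at a witness of level $i$, then go to line 2.
> 4. If $j+9\ge n$, return.
> 5. If level $j+4$ or $j+9$ is unresolved, call Explore at a witness of that level, then go to line 2.
> 6. Take the guide line of level $j+9$ on a side with $d_s=d$. Find the minimum $m$ of $G$ on its mesh. Run Cover at the highest and lowest mesh points with $G\le m+2\epsilon$, and return.

Line 2 uses centerpoint cuts. Query a centerpoint $c$ of the remaining points of $X_s$, obtaining a tangent $Q$. On side $s$, the affine inequality
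$$Q(x,y)-\lambda y-G(u)+\theta\ \ge\ \Psi(c)\,s\,(x-x_u)$$
holds at $c$ and implies $\Psi\ge\Psi(c)$. Discard the points that satisfy it, which are at least a third of those remaining. When none remain, take the best queried point as $c_s$.

We have $|X_s|=O(L^3)$, and line 6 needs only binary searches on a convex function. Hence one pass through lines 2–6 makes $O(\log L)$ queries outside its recursive call.

**Algorithm 3.** *Finding points with large gap:* Call a cell *checked* once all its vertices are known to have gap at most $2\tau$. By convexity, the bound then holds throughout the cell, and it persists as the cell shrinks.

While an unchecked two-dimensional cell exists, choose one with the fewest vertices outside checked cells. Query its vertices at which the bound is not yet known, including those created as $S$ grows, until it is checked. Whenever a vertex $v$ has gap above $2\tau$, call $\mathrm{Explore}(u,N)$ at a point $u$ on a level-$N$ line with $\|u-v\|_\infty\le2^{-N}$.

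## 5 Surface Approximation

A point or tile is *certified* once we know that the gap on it is at most $\epsilon$. The full procedure has three stages.

> **Stage 1.** Run Algorithm 3.
>
> **Stage 2.** Build the charts of Proposition 1 with $H=\min\{1,2\tau\}$. Certify the centers of all tiles. The gap is then at most $3\epsilon$.
>
> **Stage 3.** Build new charts with $H=3\epsilon$. Certify all tiles, one family at a time.

Stages 2 and 3 repeatedly halve the number of uncertified objects, using the routines below. Each routine has a budget parameter $r$. Since $k$ is unknown, we start with $r$ equal to the number of charts and double it until the halving succeeds.

When the remaining objects are no more numerous than the charts, we use one query for each. For a tile, we query its upper right corner. This suffices because a tile has drop at most $\epsilon/2$.

### 5.1 Certifying Points

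Let $X$ be the set of uncertified points. If $|X|\le16r$, query them all. Otherwise, start a new set $S'$ with one tangent and proceed as follows.

1. For $t=|X|,|X|/2,\dots$, while $t>|X|/(8r)$, lift $X$ to the graph of $\ell_{S'}$ and form the shallow-cutting subsets for $t$. For each subset, query a constant-size weak net that meets every convex set containing more than $t/2$ of its points. Add the tangents to $S'$.
2. Assign each point of $X$ to a plane $Q\in S'$ that is maximal there. Sort the points assigned to $Q$ by abscissa and split them into consecutive groups of $\lceil|X|/r\rceil$ points, the last possibly smaller.
3. Take a simplicial partition of each group, with a large constant parameter $b$. Query the vertices of each simplex contained in $\Delta$. If $g-Q\le\epsilon$ at all of them, its points are certified by convexity.

All returned tangents are added to $S$.

**Lemma 4.** *This routine makes $O(r)$ queries. If $r\ge k$, it certifies at least half of $X$.*

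### 5.2 Certifying Tiles

Let $X$ be the set of uncertified tiles in one family. Split the charts into $O(r)$ *strips* of consecutive columns, so that each strip is a single column or contains at most $|X|/r$ tiles of $X$. For a strip $B$, let $X_B$ be its uncertified tiles. With suitable constants $\eta$ and $q$, do the following in every strip.

1. Query a weak $\eta$-net for the centers of $X_B$.
2. Group the columns into $O(q)$ consecutive *bands*, each a single column or containing at most $|X_B|/q$ tiles of $X_B$. Group the rows in the same way. Query the corners of the resulting $O(q^2)$ *blocks*.
3. Certify a block if some returned tangent $Q$ has $g-Q\le\epsilon$ at all four corners.

Again, all returned tangents are added to $S$.

**Lemma 5.** *In Stage 3, this routine makes $O(r)$ queries. If $r\ge k$, it certifies at least half of $X$.*

## 6 Guarantees

We first bound the recursion. Each call to Explore can be charged, with probability at least one half, to a reference edge, and each edge receives only a constant number of charges.

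**Lemma 6.** *During Algorithm 3, every call to Explore returns with probability one. The expected number of calls, including recursive calls, is $O(k)$.*

**Proposition 2.** *Algorithm 3 reaches gap at most $2\tau$ with $O(k\log L)$ expected queries.*

Combining the three stages gives the main result.

**Theorem 1.** *For every $\mathcal C$ and every $\epsilon\le1/16$, the procedure of Section 5 outputs an $\epsilon$-cover with probability one. Its expected number of queries is $O(\mathrm{OPT}\cdot\log\log(1/\epsilon))$.*

The matching lower bound is due to [4]. We include a short proof for our error measure.

**Lemma 7.** *Every algorithm has performance ratio $\Omega(\log\log(1/\epsilon))$.*

**Corollary 1.** *The optimal performance ratio for three objectives is $\Theta(\log\log(1/\epsilon))$.*

Two objectives are the special case $C_2=C_3$. If the oracle accepts weights of either sign, running the procedure on all eight sign patterns gives the same ratio for approximating all of $\mathcal C$ in the $\ell_\infty$ Hausdorff distance.

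## 7 Related Work

The closest work is [4], which introduced the performance ratio and analysed it for two objectives. We know of no earlier doubly logarithmic upper bound for three. Approximate Pareto sets were studied in [11], and their convex version in [5]. The latter minimizes the size of the output rather than the number of queries. Recent adaptive methods handle several objectives or parameters [6, 10], but to our knowledge they do not give such a bound relative to $\mathrm{OPT}$.

In learning, ROC convex hulls [12] and convex coverage sets [14] are the objects we approximate. The view of a cost-sensitive learner as a linear optimization oracle over confusion matrices is developed in [9]. Our tiles are a simple form of the Macbeath-region covers used in polytope approximation [2]. Centerpoint cuts are a standard optimization technique [3].

## 8 Conclusion

We determined the optimal query overhead for approximating a three-objective trade-off surface under additive error. The algorithm is randomized and assumes an exact oracle, and we have not optimized its constants or its running time between queries. The multiplicative error measure of [4] is not treated here. Neither are four or more objectives, where our planarity arguments do not apply.

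# Appendices

## A Geometric Tools

**Centerpoints [13].** A finite set $X\subset\mathbb R^2$ has a point $c\in\operatorname{conv}X$ such that every closed halfplane containing $c$ contains at least $|X|/3$ points of $X$.

**Weak nets [1].** For finite $X\subset\mathbb R^2$ and $0<\eta<1$, there is a set of $O(\eta^{-2})$ points in $\operatorname{conv}X$ that meets every convex set containing at least $\eta|X|$ points of $X$.

**Shallow cuttings [7], in dual form.** For $n$ points in $\mathbb R^3$ and $1\le t\le n$, there are $O(n/t)$ subsets of size $O(t)$ with the following property. If at most $t$ points lie strictly below the graph of an affine function, then they all belong to one subset.

**Simplicial partitions [8].** For $1\le b\le n$, any $n$ points in $\mathbb R^2$ can be partitioned into $O(b)$ classes of size $O(n/b)$. Each class lies in a relatively open simplex of dimension at most two, and every line crosses $O(\sqrt b)$ of these simplices. Here *crosses* means meets without containing. For $n<b$ we use singletons, which no line crosses.

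## B Proofs

### Proof of Proposition 1

Triangulate the reference cells into $O(k)$ triangles. For one triangle, let $P$ be its reference plane, and let $Q\in S$ be maximal at its centroid $c$. Summing over its vertices gives
$$\sum_v(g-Q)(v)\le3(P+\epsilon-Q)(c)\le3(\epsilon+H)\le6H.$$
Each term is nonnegative, so $g-Q\le6H$ on the triangle by convexity. Thus some $O(k)$ members of $S$ have a maximum within $6H$ of $\ell_S$.

Choose a smallest subset with this property, which requires no queries, and triangulate its cells. This gives $O(k)$ triangles. Each has a plane $A_0\in S$ with $0\le g-A_0\le H'$ on it, where $H'=7H$.

In barycentric coordinates $(b_1,b_2,b_3)$, cover each triangle by the parallelograms
$$\{b_1,b_2\in[0,0.4]\},\qquad\{b_1\in[0.4,0.6],\ b_3\in[0,0.2]\}$$
and their cyclic shifts. They cover it because a point either has two coordinates at most $0.4$ or has two above $0.4$. Each is the image of $[0,1]^2$ under an affine map that sends $[0,5/4]^2$ into the triangle. The six types give the six families.

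Put $A=A_0+4H'(\alpha+\beta)$, so that $h$ varies by at most $9H'$. Let $Q$ be a tangent at a point of the chart. Then $Q-A_0$ is nonnegative there, and it is at most $H'$ after either coordinate is increased by $1/4$. Hence $Q-A$ is nonincreasing in both coordinates. Such a function supports $h$ at every point, so $h$ is nonincreasing too. This proves item 1. Item 3 follows from $g-Q=h-(Q-A)$.

For $i\ge1$, convexity gives
$$h(t_i,\beta)-h(t_{i+1},\beta)\le\delta\,\bigl(h(0,\beta)-h(t_i,\beta)\bigr)\le9H'\delta.$$
Take $\delta=\epsilon/(36H')$. In chart coordinates $h$ is $O(1)$-Lipschitz, so the first column satisfies item 2 for a suitable $M=O(L/\delta)$. Rows are symmetric. ∎

### Proof of Lemma 1

Define the *sag* of a segment $[a,b]$ as $(g(a)+g(b))/2-g((a+b)/2)$.

A reference edge meets the interiors of the parallelograms in disjoint pieces. Call a piece *exceptional* if it contains an endpoint of the edge or has sag above $\epsilon/8$. Along the edge, $g-\ell^*$ is convex with values in $[0,\epsilon]$, so its total variation is at most $2\epsilon$. It is monotone on all pieces but one, and on such a piece the sag is at most half the variation. Each edge therefore has $O(1)$ exceptional pieces, giving $O(k)$ in total.

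Fix a parallelogram $B$, with $0\le g-A\le H=O(\epsilon)$ on it. Its other pieces are noncrossing chords. Classify them by the pair of sides they join. For opposite sides, also record which half of the midline contains the chord's midpoint. There are eight classes.

Within a class, the chords are linearly ordered, with both endpoints moving monotonically. Choose unit-square coordinates $(\alpha,\beta)$ from a suitable corner of $B$. The midpoints of the class then lie in $[0,1/2]^2$ and form a coordinatewise increasing sequence. On this quarter of $B$, the function
$$\phi=g-A-2H(\alpha+\beta)$$
is nonincreasing in both coordinates and varies by at most $3H$. Split the class into $O(1)$ consecutive runs, so that the values of $\phi$ at the midpoints of a run differ by at most $\epsilon/4$.

Let $m_1,m_2$ be the midpoints of the first and last chords of a run, and let $Q$ be a tangent at $z=(m_1+m_2)/2$. Since $\phi(z)\ge\phi(m_2)$,
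$$(g-Q)(m_1)+(g-Q)(m_2)=\phi(m_1)+\phi(m_2)-2\phi(z)\le\epsilon/4.$$
The values of $g-Q$ at the four endpoints of these chords are nonnegative and sum to at most $2(\epsilon/4)+4(\epsilon/8)=\epsilon$. Hence $g-Q\le\epsilon$ on their convex hull, which contains the whole run.

Cut $B$ along the lines of its exceptional pieces and of the first and last chord of each run. Each open face either lies in one of these hulls or meets no reference edge. In the second case it lies in a reference cell. The complexity of $B$ is thus at most its number of exceptional pieces plus $O(1)$. Summing over $B$ proves the lemma. ∎

### Proof of Lemma 2

The query bound is that of binary search. Parametrize one direction by the distance from $u$, and put $z=2^{-i}T$.

The affine function $P-Q_i$ lies in $[-4\epsilon,4\epsilon]$ at $0$ and is nonpositive at $z$. It is therefore at most $4\epsilon$ on $[0,2z]$. This finishes the case $i=0$.

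If $i>0$, then $P-Q_{i-1}$ is positive at $0$ and nonpositive at $2z$. It remains nonpositive beyond $2z$. ∎

### Proof of Lemma 3

The bound at the minimizer of $G_S$ gives $f_S\le f\le f_S+\tau$. Thus $G\le f+\epsilon$ implies $G_S\le f_S+2\tau$.

The bounds at the two ends and convexity give $f\le G\le f+3\tau$ on the window. At distance $z$ from the nearer end, the slope of $G$ therefore has absolute value at most $\min\{2,3\tau/z\}$. The mesh spacing gives the claim. ∎

### Proof of Lemma 4

For a plane $P$, let $W(P)=\{w:P(w)>\ell_{S'}(w)\}$. This set is convex and shrinks as $S'$ grows. It contains no point queried in step 1, since $\ell_{S'}=g\ge P$ at such a point.

Suppose $|W(P)\cap X|\le t$ at the start of iteration $t$, as holds initially. Then $W(P)\cap X$ lies in one shallow-cutting subset. After the iteration, $W(P)$ avoids that subset's weak net, so $|W(P)\cap X|\le t/2$.

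Step 1 thus makes $\sum_tO(|X|/t)=O(r)$ queries and ends with $|W(P)\cap X|\le|X|/(8r)$ for every plane $P$. There are $O(r)$ groups, so step 3 also makes $O(r)$ queries.

Now let $r\ge k$. For $Q\in S'$, put
$$Z_Q=\{w\in\Delta:Q(w)\ge\max(\ell_{S'}(w),\ell^*(w))\}.$$
We have $g-Q\le\epsilon$ on $Z_Q$. Apply the bound on $W(P)$ to the $k$ reference planes. It shows that all but $|X|/8$ points lie in the set $Z_Q$ of their assigned plane.

The sets $Z_Q$ are cells of a set of $O(r)$ planes, so they have $O(r)$ vertices in total. The groups assigned to $Q$ span vertical slabs with disjoint interiors. The intersection of $Z_Q$ with one slab is defined by at most $4+v$ closed halfplanes, where $v$ counts the vertices of $Z_Q$ inside the open slab. Over all groups, this gives $O(r)$ bounding lines.

Within its group, each line crosses simplices holding $O(|X|/(r\sqrt b))$ points. For a large constant $b$, at most $|X|/8$ points belong to crossed simplices. An uncrossed simplex whose class has a point in $Z_Q$ lies entirely in $Z_Q$, so its class is certified. At least $3|X|/4$ points are therefore certified. ∎

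### Proof of Lemma 5

Each strip uses $O(1)$ queries. Fix a strip $B$, and call a block *steep* if its drop exceeds $\epsilon$. All other blocks are certified, by Proposition 1. In this stage, $h$ varies by $O(\epsilon)$ and $\delta=\Theta(1)$.

*Claim 1. The steep blocks in one band contain $O(|X_B|/q)$ tiles of $X_B$.*

This is immediate unless the band is a single column or row. Suppose it is a column. Along the left side of a steep block, $h$ falls by more than $3\epsilon/4$, so the column has $O(1)$ steep blocks. None is a single tile. Each therefore lies in a row band containing at most $|X_B|/q$ tiles of $X_B$. Rows are symmetric.

*Claim 2. The steep blocks whose interiors meet a given line lie in $O(1)$ bands.*

A line of negative slope that meets a block's interior has the form $\alpha/a+\beta/a'=1$ with $a,a'>0$. Each of its points in the chart has $\alpha\in[a/2,a]$ or $\beta\in[a'/2,a']$. These intervals meet $O(1)$ columns and rows.

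Along any other line, the blocks can be ordered with both band indices nondecreasing. Scan the steep ones, selecting the first and then each block whose two indices strictly exceed those of the last selected block. By monotonicity of $h$, the selected drops sum to $O(\epsilon)$, so $O(1)$ blocks are selected. Every other steep block on the line shares a band with a selected one. This proves Claim 2.

Suppose $B$ has complexity at most a constant $m$. Its lines create at most $(m+1)^2$ faces $F$, each with a plane $P_F$ satisfying $g-P_F\le\epsilon$ on $F$. For each face and each tangent $Q$ from the weak net, add the line $\{P_F=Q\}$, when this set is a line. There are now $O(m^2/\eta^2)$ lines. By the claims, the steep blocks whose interiors they meet contain an $O(m^2/(\eta^2q))$ fraction of $X_B$.

Consider a block whose interior meets none of these lines. It lies in one face $F$. If some net tangent is at least $P_F$ throughout the block, the block is certified. Otherwise, its interior lies in the convex set where $P_F$ exceeds every net tangent. That set avoids the net, so it contains fewer than $\eta|X_B|$ centers of tiles of $X_B$.

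The uncertified fraction of $X_B$ is therefore at most
$$(m+1)^2\eta+O\bigl(m^2/(\eta^2q)\bigr).$$
Choose $\eta$ and then $q$ to make this at most $1/10$. For large $q$, Claim 1 gives the same bound for single-column strips of any complexity.

Finally, let $r\ge k$. By Lemma 1, only $O(r/m)$ strips have complexity above $m$. Those that are not single columns contain $O(|X|/m)$ tiles of $X$ in total. Fix $m$ so that this is at most $|X|/10$. At least four fifths of $X$ is then certified. ∎

### Proof of Lemma 6

Fix a call $\mathrm{Explore}(u,n)$. The choice of $\lambda$ makes $u$ a minimizer of $G$ on its line, so $f(x_u)=G(u)$.

**Step 1: Good calls.** For a side $s$ and a real number $\vartheta$, define
$$\rho_\vartheta(\zeta)=\frac{f(x_u+s\zeta)-f(x_u)+\vartheta}{\zeta},\qquad \zeta\ge2^{-n},\quad x_u+s\zeta\in[0,1].$$
Let $\xi_s(\vartheta)$ be its smallest minimizer. Adding the optimality inequalities for two values of $\vartheta$ shows that $\xi_s$ is nondecreasing. The call is *good* if
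$$\xi_s(\theta+3\epsilon)\le2\,\xi_s(\theta-3\epsilon)\quad\text{for both sides}.$$

The monotone function $\log_2\xi_s$ varies by at most $N$. Hence the integral over $\theta$ of $\log_2\xi_s(\theta+3\epsilon)-\log_2\xi_s(\theta-3\epsilon)$ is at most $6N\epsilon$. The values of $\theta$ that fail on either side have measure at most $12N\epsilon<\tau/8$. Given the past, each call is thus good with probability at least $1/2$.

In Steps 2–4, assume the call is good and returns. Put $R=\max_s\xi_s(\theta)$.

**Step 2: Resolved levels locate $R$.** In any pass, define for side $s$ the convex function
$$\psi(\zeta)=f(x_u+s\zeta)-f(x_u)+\theta-\Psi(c_s)\zeta.$$
For every $a$, the point $\xi_s(\theta+a)$ minimizes $(\psi(\zeta)+a)/\zeta$. We have $\psi(d_s)\le0$. By Lemma 3 and the choice of $c_s$, we also have $\psi\ge-\epsilon$ at every resolved guide line.

First,
$$\text{if a level } i\le j-2 \text{ is resolved, then } R\le6\cdot2^{-i}.\tag{1}$$
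On a side without a guide line of level $i$, the domain ends within distance $3\cdot2^{-i}$. Otherwise, the guide line is at a distance $z\ge2d_s$. For $\zeta\ge z$, convexity gives $\psi(\zeta)\ge-2\epsilon\zeta/z$, so
$$\frac{\psi(\zeta)-3\epsilon}{\zeta}\ge-\frac{5\epsilon}{z}>-\frac{6\epsilon}{z}\ge\frac{\psi(d_s)-3\epsilon}{d_s}.$$
Thus $\xi_s(\theta-3\epsilon)<z<3\cdot2^{-i}$, and goodness gives (1).

Second,
$$\text{if line 6 is reached with side } s, \text{ then } \xi_s(\theta)>2^{-j-5}.\tag{2}$$
The resolved guide line of level $j+4$ is at a distance $z$ with $2^{-j-4}\le z<d/4$. For $\zeta\le z$, convexity gives $\psi(\zeta)\ge-4\epsilon/3$, so
$$\frac{\psi(\zeta)+3\epsilon}{\zeta}\ge\frac{5\epsilon}{3z}>\frac{3\epsilon}{d}\ge\frac{\psi(d)+3\epsilon}{d}.$$
Thus $\xi_s(\theta+3\epsilon)>z$, and goodness gives (2).

The *target* of the call is its own line if it returns in line 4, and the line used in line 6 otherwise. Its level is $t=\min\{n,j+9\}$, with $j$ taken from the last pass. By (1),
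$$R<2^{14-t}.\tag{3}$$
Likewise, (1) gives $R<2^{14-i}$ whenever a child is called at level $i$, in either line 3 or line 5. If the call returns in line 6, then (2) gives $R>2^{4-t}$. Levels decrease under recursion, so
$$\text{all descendants of a call returning in line 6 have level at most } t+9.\tag{4}$$

**Step 3: The target meets a short reference edge.** There is a nonvertical reference edge $e$ meeting the target such that the reference plane $P^+$ above it has $y$-slope at least $\lambda$, and the plane $P^-$ below it has $y$-slope at most $\lambda$. One plane is absent if $e$ lies on the boundary of $\Delta$. For a line through no reference vertex, this follows because slopes increase along the line. For other lines, take a limit.

Let $I_e$ be the closed projection of $e$ to the $x$-axis, and put $f^*(x)=\min_y(\ell^*(x,y)-\lambda y)$. For $x\in I_e$, this minimum is attained on $e$, so $f^*$ is affine on $I_e$. Moreover, $f^*\le f\le f^*+\epsilon$, and
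$$P^+-\lambda y\ge f^*\ \text{ on and above } e,\qquad P^--\lambda y\ge f^*\ \text{ on and below } e.\tag{5}$$

Fix a side $s$ and write $\xi=\xi_s(\theta)$. Suppose $I_e$ contains $x_u+sa$, where $a=0$ or $2^{-n}\le a\le\xi/4$. We claim that it does not contain $x_u+4s\xi$.

Suppose it does. For $\zeta\in[a,4\xi]$, write $f^*(x_u+s\zeta)-f(x_u)=\kappa\zeta-\theta_0$. Then
$$\frac{\vartheta-\theta_0}{\zeta}\le\rho_\vartheta(\zeta)-\kappa\le\frac{\vartheta-\theta_0+\epsilon}{\zeta}.$$

- If $\theta\ge\theta_0$, take $\vartheta=\theta+3\epsilon$ and $D=\vartheta-\theta_0\ge3\epsilon$. The minimizer $\xi_s(\vartheta)$ lies in $[\xi,2\xi]$, where $\rho_\vartheta-\kappa\ge D/(2\xi)$. At $4\xi$ the value is at most $(D+\epsilon)/(4\xi)$, which is smaller.
- If $\theta<\theta_0$, then $a\ne0$, since $a=0$ would force $\theta_0\le\epsilon$. Take $\vartheta=\theta-3\epsilon$ and $D=\theta_0-\vartheta>3\epsilon$. The minimizer lies in $[\xi/2,\xi]$, where $\rho_\vartheta-\kappa\ge-2D/\xi$. At $a$ the value is at most $-4(D-\epsilon)/\xi$, which is smaller.

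Both cases are contradictions, which proves the claim.

The distance from $x_u$ to the target is an admissible $a$. It is either zero or lies in $[2^{-j-9},3\cdot2^{-j-9})$, and in the second case (2) applies. If $I_e$ contains $x_u$, the claim also applies on the other side with $a=0$. Hence $I_e\subseteq[x_u-4R,\ x_u+4R]$, and (3) gives
$$|I_e|\le2^{17-t}.\tag{6}$$

**Step 4: The call makes permanent progress.** Call a pair consisting of a line and a plane $P$ *closed* if $P\le\ell_S+4\epsilon$ on the line, and *open* otherwise. A closed pair stays closed. We show that the target, paired with one of $P^\pm$, is open when the call starts and closed when it returns.

Suppose the target is the call's own line. By (5), one of these planes satisfies $P(u)\ge g(u)-\epsilon$. Its pair is initially open because the gap at $u$ exceeds $\tau$. By Lemma 2, $\mathrm{Cover}(u)$ closes it.

Now suppose the call returns in line 6, with target at distance $a\le\xi/4$ on side $s$. Let $f_0$ denote $f_S$ at the start of the call, and put
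$$\mu(\zeta)=f(x_u)-\theta+\rho_\theta(\xi)\,\zeta.$$
Then $\mu(a)\le f(x_u+sa)$ and $\mu(\xi)=f(x_u+s\xi)$. The convex function $f_0(x_u+s\zeta)-\mu(\zeta)$ is at most $-\tau/2$ at $0$ and at most $0$ at $\xi$. At the target, it follows that
$$f_0\le f-3\tau/8<f^*-4\epsilon.$$
Apply (5) at a minimizer of the initial $G_S$ on the target. It shows that one of the pairs is initially open.

At the point where $e$ meets the target, $G\le f+\epsilon$. By Lemma 3, this point lies between the two mesh points chosen in line 6, and $G\le f+3\epsilon$ at both of them. By (5), $P^+\ge g-4\epsilon$ at the upper one and $P^-\ge g-4\epsilon$ at the lower one. By Lemma 2, line 6 closes both pairs.

**Step 5: Counting.** Charge each returned good call to the pair found in Step 4.

For a fixed edge $e$, the lines whose levels satisfy (6) are spaced at least $2^{-17}|I_e|$ apart. Only $O(1)$ of them meet $e$. Thus only $O(k)$ pairs can be charged.

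Calls charged to the same pair all start before it closes and return after it closes, so they are nested. Their levels strictly decrease and are at least the level $t$ of the pair's line. If there is more than one, the outermost has level above $t$ and so returns in line 6. By (4), there are at most eleven such calls. The number of returned good calls is therefore always $O(k)$.

Every call returns with probability one, by induction on its level. Its children return by the induction hypothesis. If it had infinitely many children, then almost surely infinitely many would be good, contradicting the bound just proved.

Finally, each call is good with conditional probability at least $1/2$. The expected number of calls is at most twice the expected number of good calls, which is $O(k)$. ∎

### Proof of Proposition 2

The gap is 2-Lipschitz in each coordinate, so its values at $u$ and $v$ in Algorithm 3 differ by at most $4\cdot2^{-N}\le\epsilon$. Each call to Explore therefore meets its precondition. Afterwards, Lemma 2 applied to a tangent at $u$ shows that the gap at $v$ is at most $5\epsilon\le2\tau$.

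Every pass of Explore ends in a return or a recursive call. By Lemma 6, all calls together make $O(k\log L)$ expected queries. Each call adds at most twelve planes, so the final $S$ has expected size $O(k)$.

It remains to count the vertex queries. Suppose there are $F\ge1$ unchecked cells. Let $V$ count the vertices outside checked cells, excluding the three corners of $\Delta$. Join each such vertex to its incident cells, and to the outer face if it is on the boundary. This bipartite graph is planar, so its number $E$ of edges satisfies
$$3V\le E\le2(V+F+1).$$
Hence $E\le6(F+1)\le12F$. Including corners, the chosen cell initially has at most fifteen vertices to query.

Each plane added while this cell is processed creates at most two new vertices of it. Each cell is processed once, so there are $O(|S|)$ vertex queries in total. At the end all cells are checked, and the gap is at most $2\tau$. ∎

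### Proof of Theorem 1

By Proposition 2, Stage 1 makes $O(k\log L)$ expected queries.

In Stage 2, there are $O(k)$ charts with $O(L^4)$ tiles each, so $O(\log L)$ halvings suffice. By Lemma 4, each costs $O(k)$ queries, including the doubling of $r$. The remaining points cost $O(k)$ more.

At the end of Stage 2, each tile has a plane $Q\in S$ with $g-Q\le\epsilon$ at its center. The tile is $(\epsilon/2)$-flat by Proposition 1. For two points $w,w'$ of the tile that are symmetric about its center,
$$(g-Q)(w)+(g-Q)(w')\le2(\epsilon/2+\epsilon)=3\epsilon.$$
Both terms are nonnegative, so the gap is at most $3\epsilon$ on $\Delta$.

In Stage 3, each of the six families has $O(k)$ charts with $O(L^2)$ tiles each. By Lemma 5, all tiles are certified with $O(k\log L)$ queries. They cover $\Delta$, so $S$ is an $\epsilon$-cover. ∎

### Proof of Lemma 7

We may assume $\epsilon$ is small. Let $M$ be the largest integer with $6\epsilon(4M)^M\le1$, so that $\log M=\Omega(\log L)$. For $0\le i\le M$, put
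$$z_i=6\epsilon(4M)^i,\qquad A_i(x)=\epsilon\,(3-i/M)(1-x/z_i).$$
For $1\le j\le M$, instance $j$ is the convex hull of the functions $0,A_0,\dots,A_j$, and its oracle returns one of these functions by a fixed rule. Adding $1/2$ to all of them places the instance in $[0,1]^3$.

For $i<j$ we have $A_i\le A_j+\epsilon$ on $[0,1]$. Thus $\{0,A_j\}$ is an $\epsilon$-cover, and $\mathrm{OPT}\le2$. At $x=z_{j-1}$, the function $A_j$ exceeds $\epsilon$ and all the others are nonpositive. The algorithm must therefore receive $A_j$, so its transcript determines $j$.

For a query with abscissa $x$, let $i$ be the least index with $x\le z_i$. If there is none, the answer is $0$. Otherwise, all functions with index below $i$ are negative at $x$, and for $i'>i+1$,
$$A_{i+1}(x)-A_{i'}(x)\ge\frac{\epsilon}{M}-\frac{3\epsilon}{4M}>0.$$
On every instance, the answer is thus one of $0$, $A_i$ and $A_{i+1}$.

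Fixing the algorithm's randomness gives a ternary decision tree in which the $M$ instances reach distinct leaves. Their average depth is at least $\log_3M$. Averaging over the randomness, some instance requires $\Omega(\log L)$ expected queries. ∎
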